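# On closed-form descriptions of the dual hyperbolicity cones associated with elementary symmetric polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hyperbolicity cone of the elementary symmetric polynomial $E_k$ in $n$ variables is cut out by $k$ simple inequalities. Its dual cone has a short description, using square roots, when $k\in\{1,2,n-1,n\}$.

We prove that for large $n$ there are no other cases. If $3\le k\le n-2$, every quantifier-free description of the dual cone built from arithmetic operations and real roots of univariate polynomials contains an expression of size $2^{\Omega(n)}$. More generally, an exact membership algorithm using these operations must extract exponentially many roots, solve an equation of exponential degree, or produce an intermediate result of exponential height (a normalized degree). These bounds are unconditional. The proof applies the Hodge index theorem to the covering defined by the extracted roots.

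## 1 Introduction

Let $E_k$ be the $k$th elementary symmetric polynomial on $\mathbb R^n$ and $\mathbf 1$ the vector of ones. Write $K_{n,k}$ for the closed hyperbolicity cone of $E_k$ in direction $\mathbf 1$. These cones are the derivative relaxations of the nonnegative orthant [16].

**Definition 1.1.** The *dual cone* of $K\subseteq\mathbb R^n$ is $K^*=\{y:\langle x,y\rangle\ge0\ \text{for all }x\in K\}$.

Motivated by primal-dual interior point methods, Zinchenko [20] sought explicit descriptions of the cones $K_{n,k}^*$ and explicit barriers for them, and treated $k=n-1$. Descriptions with auxiliary matrix variables are now known for every $k$, through the work of Sanyal [17], Brändén [4], and Saunderson and Parrilo [18]. The last of these have polynomial size. A description without auxiliary variables, comparable to that of the primal cone, has been missing.

For $k=n-1$ there is one: the numbers $\sqrt{y_i}$ must be the side lengths of a polygon. We show that for large $n$ nothing of this kind exists when $3\le k\le n-2$, even if nested radicals and eigenvalues are allowed.

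The polygon example shows why the usual obstructions do not suffice. Its boundary has degree $2^{n-2}$, so large algebraic degree, as computed in [13, 14], does not preclude a short description. The degree argument of [5] applies to Koiran's weak model of computation [10], which has no root extraction. Galois groups, as used in [1, 2], obstruct the *computation* of a boundary point by radicals, but a membership test need not compute one.

Our obstruction comes from the self-intersections of the dual hypersurface. To isolate one of its branches, the extracted roots must separate almost all pairs of branches that cross. We show that many such pairs can be moved until the two branches merge, at a point where the roots have little ramification. The Hodge index theorem turns this into a lower bound. Its use in comparing the nodes of a curve with its lifts to a covering goes back to Nori [15].

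Section 2 states the results. Section 3 reduces them to $k=3$ and $k=n-2$, and Sections 4–6 treat these two cases.

## 2 Hyperbolicity cones and closed-form descriptions

**Fact 2.1** ([9], [16]; for (iii), [20, Theorem 6.1]). Let $2\le k\le n$.

(i) $K_{n,k}=\{x:E_1(x)\ge0,\dots,E_k(x)\ge0\}$ is a pointed closed convex cone. Its interior is given by the strict inequalities, and $E_k$ vanishes on its boundary.

(ii) $\nabla\log E_k$ maps the interior of $K_{n,k}$ onto the interior of $K_{n,k}^*$. In particular $\nabla E_k(K_{n,k})\subseteq K_{n,k}^*$.

(iii) Deleting a coordinate maps $K_{n,k}$ into $K_{n-1,k-1}$.

**Definition 2.2.** An *algorithm* takes an input $y\in\mathbb R^n$ and uses arbitrary real constants, arithmetic operations, sign tests and *root extractions*. A root extraction takes previously computed numbers $a_0,\dots,a_m$ and returns the $j$th smallest real root of $\sum a_iw^i$, for a specified $j$. An undefined operation is reported as such. The algorithm must halt on every input, but its number of steps is unrestricted.

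**Definition 2.3.** An algebraic function $F(t)$ with irreducible equation $Q(t,F)=0$ has *height* $\deg_tQ/\deg_FQ$. For $T,m,h\ge1$, an algorithm has *type* $(T,m,h)$ if:

- on each input it extracts at most $T$ roots, of polynomials of degree at most $m$;
- whenever the inputs on a segment $y=a+tb$ share their initial steps and the results of these steps are analytic in $t$, those results have height at most $h$.

The height of a rational function is its degree, and $\sqrt t$ has height $1/2$. Bounding $h$ is an algebraic counterpart of bounding the growth of bit size. Membership in $K_{n,k}$ needs no roots and only polynomial height. So does linear programming, by enumeration of bases.

**Theorem 2.4.** *There is $n_0$ such that for $n\ge n_0$ and $3\le k\le n-2$, every algorithm of type $(T,m,h)$ deciding membership in $K_{n,k}^*$ satisfies*
$$m^2hT\ge2^{n/7}.$$

An *expression* is a tree whose leaves are coordinates or real constants and whose other nodes are arithmetic operations or root extractions. Its *size* is its number of nodes. A *closed-form description* of a set is a finite Boolean combination of statements that an expression is defined and has a given sign.

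**Theorem 2.5.** *Let $n\ge n_0$.*

*(i) If $3\le k\le n-2$, every closed-form description of $K_{n,k}^*$ contains an expression of size at least $2^{n/28}$. For the other four values of $k$, there is a description by $O(n)$ expressions of size $O(n)$.*

*(ii) Let $k=3$ or $n/2\le k\le n-2$. Suppose that $F_0,\dots,F_r$ are expressions, $c_j\in\mathbb R$, and $F_0-\sum_{j\ge1}c_j\log F_j$ is defined on the interior of $K_{n,k}^*$ and tends to infinity at its boundary. Then some $F_j$ has size at least $2^{n/28}$.*

**Corollary 2.6.** *An algorithm of type $(T,m,h)$ for semidefinite feasibility with matrices of order at most $N$ has $m^2hT\ge2^{\Omega(\sqrt N)}$. This holds even when only the right-hand side varies and all feasible sets are bounded.*

*Proof.* By [4], $K_{n,3}=\{x:\sum x_iA_i\succeq0\}$ with matrices of order $O(n^2)$, and we may assume $\sum A_i\succ0$. Thus $y\in K_{n,3}^*$ exactly when $\langle A_i,\Lambda\rangle=y_i$ has a solution $\Lambda\succeq0$. Apply Theorem 2.4. ∎

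## 3 The recursive structure of the dual cones

The first statement below is dual to Zinchenko's recursion. The second lowers $n$ while keeping $k$.

**Proposition 3.1.** *Let $3\le k\le n-2$ and $y\in\mathbb R^{n-1}$. Then*

*(i) $y\in K_{n-1,k-1}^*$ if and only if $(y,0)\in K_{n,k}^*$;*

*(ii) $y\in K_{n-1,k}^*$ if and only if $\big(y,\frac1{n-k}\sum y_i\big)\in K_{n,k}^*$. This section meets the interior of $K_{n,k}^*$.*

*Proof.* (i) The forward implication is Fact 2.1(iii). Conversely, if $x$ is interior to $K_{n-1,k-1}$, then $E_j(x,t)=tE_{j-1}(x)+E_j(x)>0$ for $j\le k$ and large $t$. Hence $(y,0)\in K_{n,k}^*$ implies $\langle x,y\rangle\ge0$.

(ii) The map $x\mapsto(x,0)$ sends $K_{n-1,k}$ into $K_{n,k}$, which gives the reverse implication. It also sends interior points to interior points, and for $y=\nabla\log E_k(x)$ we have
$$\nabla\log E_k(x,0)=\Big(y,\tfrac1{n-k}\textstyle\sum y_i\Big).$$
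Now use Fact 2.1(ii) and take closures. ∎

Thus $K_{n,k}^*$ has both $K_{n-k+3,3}^*$ and $K_{k+2,k}^*$ as linear sections. One of them has dimension at least $n/2$.

The four exceptional cases are known; we include the proof.

**Proposition 3.2.** *For $n\ge3$ we have $K_{n,1}^*=\mathbb R_+\mathbf 1$, $K_{n,n}^*=\mathbb R_+^n$, and*
$$K_{n,2}^*=\Big\{y:\sum y_i\ge\sqrt{n-1}\,\|y\|\Big\},\qquad K_{n,n-1}^*=\Big\{y\ge0:\sqrt{y_i}\le\sum_{j\ne i}\sqrt{y_j}\ \text{ for all }i\Big\}.$$

*Proof.* The first three primal cones are a half-space, the orthant, and the circular cone $\sum x_i\ge\|x\|$.

By Fact 2.1(iii), an interior point of $K_{n,n-1}$ has at most one nonpositive coordinate. If $x_j>0$ for all $j\ne i$, membership means $x_i\ge-\big(\sum_{j\ne i}1/x_j\big)^{-1}$. So $y$ is in the dual cone exactly when $y\ge0$ and, for each $i$,
$$y_i\le\inf_{x>0}\Big(\sum_{j\ne i}y_jx_j\Big)\Big(\sum_{j\ne i}\frac1{x_j}\Big)=\Big(\sum_{j\ne i}\sqrt{y_j}\Big)^2.\qquad∎$$

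## 4 On the structure of the dual hypersurface

From here through Proposition 6.1, assume $n\ge20$ and $k\in\{3,n-2\}$. Let $P=\mathbb P^{n-1}(\mathbb C)$, and let $X\subset P$ be the closure of the image of $\{E_k=0\}$ under $\nabla E_k$.

The polynomial $E_k$ is irreducible. Indeed, a factorization would split the variables into two sets, with every monomial containing a fixed number from each. Hence $X$ is irreducible.

### 4.1 A common parametrization

Put $f(a)=a^\ell(1-a)$ and $\sigma_{j+1}=(f/f')\,\sigma_j'$, where:

| | $\ell$ | $\sigma_0(a)$ | $\sigma_1(a)$ |
|---|---|---|---|
| $k=3$ | $1$ | $3a-6a^2+4a^3$ | $3a(1-a)(1-2a)$ |
| $k=n-2$ | $2$ | $4a-3a^2$ | $2a(1-a)$ |

Let $a_*=\ell/(\ell+1)$, $t_*=f(a_*)$ and $U=\mathbb C\setminus\{0,1,a_*\}$. For $z\in U^n$ put $S_j(z)=\sum_i\sigma_j(z_i)$. The functions $u_i=\log f(z_i)$ are local coordinates on $U^n$, in which
$$dS_j=\sum_i\sigma_{j+1}(z_i)\,du_i,\qquad dS_j(\mathbf 1)=S_{j+1}.\tag{1}$$
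Define
$$V=\{z\in U^n:S_0=1,\ S_1=0\},\qquad\gamma(z)=[f(z_1):\dots:f(z_n)].$$

For $t$ near $t_*$, let $\alpha_\pm(t)$ be the two solutions of $f(a)=t$ near $a_*$, and set
$$\Delta_j(t)=\sigma_j(\alpha_+(t))-\sigma_j(\alpha_-(t)).$$
We have $\sigma_1'(a_*)\ne0$, $\Delta_0(t_*)=0$ and $\Delta_{j+1}=t\Delta_j'$. So $\Delta_j$ has order exactly $\frac32-j$ in $t-t_*$. Therefore **the functions $\Delta_0,\Delta_1,\dots$ are linearly independent**, and so are $1,\sigma_0,\sigma_1,\dots$.

We repeatedly use the following standard property of sums of many variables (compare [7]).

**Lemma 4.1.** *Let $C$ be a smooth irreducible affine curve and $\psi:C\to\mathbb C^d$ a regular map with $1,\psi_1,\dots,\psi_d$ linearly independent. If $r>2d$, every fiber of the map $C^r\to\mathbb C^d$, $(c_i)\mapsto\sum\psi(c_i)$, is nonempty and irreducible of dimension $r-d$.*

*Proof.* Fix a fiber. Spread out the data and reduce to a finite field of large characteristic, preserving the hypotheses and the number and dimensions of the fiber's geometric components.

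For a nontrivial additive character $\chi$ of $\mathbb F_q$ and $0\ne\lambda\in\mathbb F_q^d$, the Weil–Bombieri bound [3] gives $\sum_{c\in C(\mathbb F_q)}\chi(\lambda\cdot\psi(c))=O(\sqrt q)$, uniformly in $\lambda$. By Fourier inversion the fiber has
$$|C(\mathbb F_q)|^rq^{-d}+O(q^{r/2})=(1+o(1))\,q^{r-d}$$
points over all large extensions $\mathbb F_q$. By Lang–Weil [12], it has dimension $r-d$ and exactly one component of that dimension. As it is defined by $d$ equations, it has no smaller components. ∎

**Proposition 4.2.** *The variety $V$ is smooth and irreducible of dimension $n-2$. In suitable linear coordinates on $P$, the map $\gamma:V\to X$ is birational. It is an immersion wherever $S_2\ne0$. The degree $D$ of $X$ is at most $(\ell+1)^n$.*

*Proof.* For $k=3$, the equations of $V$ are equivalent to $\sum z_i=1$ and $E_3(z)=0$. The gradient $y=\nabla E_3(z)$ satisfies
$$\frac1{n-2}\sum_jy_j-y_i=f(z_i),$$
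and the left side is an invertible linear change of coordinates.

For $k=n-2$, the equations are equivalent to $\sum z_i=1$ and $E_2(z)=0$. With $x_i=1/z_i$ we have $E_{n-2}(x)=E_2(z)/\prod z_i$. On $V$, its $i$th partial derivative in $x$ is $-f(z_i)/\prod z_j$.

In both cases $V$ is nonempty by Lemma 4.1, and it is an open subset of the smooth locus of the projective hypersurface $E_k=0$. The map $\gamma$ is its gradient map.

By (1), $\gamma$ is an immersion where $S_2\ne0$, which is a dense subset of $V$ by Lemma 4.1. The tangent hyperplane of the corresponding branch has coefficients $\sigma_1(z_i)/f(z_i)$, equal to $3(1-2z_i)$ or $2/z_i$. Since $\sum z_i=1$, this hyperplane determines $z$. Thus $\gamma$ is birational onto a hypersurface. Bézout's theorem gives $D\le3(\ell+1)^{n-2}$. ∎

### 4.2 Pairs of branches

Let
$$Z=\{(z,z')\in V\times V:\ \text{for some }\mu\ne1,\ f(z_i')=\mu f(z_i)\text{ for all }i\}.$$
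Each point of $Z$ consists of two distinct points of $V$ with the same image in $P$.

Let $g$ be the largest multiple of $6$ not exceeding $n-13$, and put
$$M=\frac{g!}{\big((g/(\ell+1))!\big)^{\ell+1}},\qquad\kappa=\frac{M^2}{(\ell+1)^{2n}}.$$
Since $M\ge(\ell+1)^g/(g+1)^\ell$,
$$3^{-36}n^{-4}\le\kappa\le1,\qquad M^2\ge\kappa D^2.\tag{2}$$

**Lemma 4.3.** *$Z$ is irreducible of dimension $n-3$, and at least $M^2$ of its points lie over a general plane in $P$.*

*Proof.* For $\mu\ne0,1$, consider the smooth curve $C_\mu=\{(a,a')\in U^2:f(a')=\mu f(a)\}$. Substituting $a'=va$ gives
$$a(v^{\ell+1}-\mu)=v^\ell-\mu.$$
The two polynomials in $v$ are coprime, so $C_\mu$ is irreducible.

The functions $1,\sigma_j(a),\sigma_j(a')$, $j\ge0$, are linearly independent on $C_\mu$. To see this, choose a holomorphic solution $a'(t)$ of $f(a')=\mu t$ near $t_*$. Evaluate a linear relation at $(\alpha_\pm(t),a'(t))$ and subtract. Independence of the $\Delta_j$ removes the terms $\sigma_j(a)$, and the remaining functions are independent.

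By Lemma 4.1, the fiber of $Z$ over each $\mu$ is irreducible of dimension $n-4$. Every component of $Z$ has dimension at least $2(n-2)-(n-1)=n-3$. Hence every component dominates the $\mu$-line, and there is only one.

Now fix $\mu$ and $t$ with $t,\mu t\notin\{0,t_*\}$. Let the first $g$ coordinates of $z$ take each value in $f^{-1}(t)$ equally often. Do the same for $z'$ and $f^{-1}(\mu t)$. By Lemma 4.1 with $d=6$, the remaining pairs $(z_i,z_i')\in C_\mu$ can be chosen so that $(S_0,S_1,S_2)=(1,0,1)$ at both $z$ and $z'$.

Permuting the first $g$ coordinates of $z$ and $z'$ independently gives $M^2$ points of $Z$ over a single point of $P$. Since $S_2\ne0$, the map $Z\to P$ is locally finite at each of them. They are therefore isolated in the preimage of a general plane through that point. Isolated solutions of $n-3$ equations on an $(n-3)$-dimensional variety persist under small perturbations, which proves the claim. ∎

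### 4.3 Points where two branches merge

Let $\Sigma=\{z\in V:S_2=S_3=0\}$. It has dimension $n-4$ by Lemma 4.1.

**Lemma 4.4.** *If $z\in\Sigma$, then $(z,z)$ lies in the closure of $Z$.*

*Proof.* Use the coordinates $u$ near $z$. For $u\in V$, (1) gives
$$S_0(u+\tau\mathbf 1)-1=\tau^2\Psi(u,\tau),$$
with $\Psi$ holomorphic, $\Psi(u,0)=S_2/2$ and $\partial_\tau\Psi(u,0)=S_3/6$.

The set $\Psi=\partial_\tau\Psi=0$ has dimension at least $n-3$ at $(z,0)$, while its intersection with $\tau=0$ is $\Sigma$. So it contains points arbitrarily near $(z,0)$ with $\tau\ne0$. For these, $(u,u+\tau\mathbf 1)\in Z$ with $\mu=e^\tau$. ∎

Put
$$b=\lfloor(n-14)/6\rfloor,\qquad W=\binom{2b}{b}\ge\frac{2^{(n-19)/3}}{n}.\tag{3}$$

**Lemma 4.5.** *For every nonzero homogeneous polynomial $G$ on $P$, there is $z\in\Sigma$ with*
$$\operatorname{mult}_{\gamma(z)}G\le\deg G/W.$$
*In particular, $D\ge W$.*

*Proof.* Write $\vec\sigma=(\sigma_1,\sigma_2,\sigma_3)$. Choose $t_1,t_2,t_3$ near $t_*$ so that the vectors $d_j=\vec\sigma(\alpha_+(t_j))-\vec\sigma(\alpha_-(t_j))$ are linearly independent. Take three disjoint blocks $J_1,J_2,J_3$ of $2b$ coordinates.

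For subsets $I_j\subset J_j$ of size $b$, define a point $z^I$ as follows.

- Its coordinates equal $\alpha_+(t_j)$ on $I_j$ and $\alpha_-(t_j)$ on $J_j\setminus I_j$.
- Three further coordinates, called *special*, have fixed values with linearly independent vectors $\vec\sigma(z_i)$.
- The remaining coordinates, at least $11$ of them, have fixed values chosen by Lemma 4.1 so that $(S_0,\dots,S_4)=(1,0,0,0,1)$.

All $W^3$ points $z^I$ lie in $\Sigma$ and have the same vector $y^*=(f(z^I_i))_i$.

Use coordinates $y_i=y_i^*e^{\xi_i}$. At $z^I$, the differentials $dS_0,dS_1,dS_2$ are independent and vanish on $\mathbf 1$, while $dS_3(\mathbf 1)=1$. Thus the affine cone over $\gamma(\Sigma)$ has a smooth branch at $y^*$ with tangent space
$$\Lambda_I=\Big\{\xi:\sum_i\vec\sigma(z^I_i)\,\xi_i=0\Big\}.$$

Let $\nu$ be the least multiplicity of $G$ on $\gamma(\Sigma)$, and let $G_0$ be the lowest-order homogeneous part of $G$ in $\xi$. Then $\deg G_0\le\deg G$. Applying the passage to lowest-order parts to the derivatives of $G$ shows that $G_0$ has multiplicity at least $\nu$ along each $\Lambda_I$.

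Fix generic values of the nonspecial $\xi_i$. The restriction of $G_0$ to the resulting three-dimensional affine space is nonzero. In suitable affine coordinates, $\Lambda_I$ meets this space at
$$\sum_{j=1}^3\Big(\sum_{i\in I_j}\xi_i\Big)d_j.$$
These points form a $W\times W\times W$ grid. By the multiplicity form of the Schwartz–Zippel lemma [6], the multiplicities of a nonzero polynomial on such a grid sum to at most $W^2$ times its degree. Hence $\nu W\le\deg G$.

The last assertion follows by taking for $G$ the equation of $X$. ∎

## 5 Root extractions and coverings

### 5.1 Heights and ramification

Let $L_0=\mathbb C(P)$. For an extension $L$ of degree $N$, let $\pi:Y\to P$ be the normalization of $P$ in $L$. Let $B$ be the branch divisor, that is, the push-forward of the ramification divisor. Define
$$\rho(L)=\frac{\deg B}{N},\qquad h(F)=\frac{\deg\pi_*(F)_\infty}{N}\quad(F\in L),$$
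where $(F)_\infty$ is the polar divisor. This is the usual function field height [11]. It does not depend on $L$, it is the same for conjugate elements, and it satisfies $h(1/F)=h(F)$. It equals the height of Definition 2.3 on a general line.

**Lemma 5.1.** *(i) The heights of $F\pm G$, $FG$ and $F/G$ are at most $h(F)+h(G)$.*

*(ii) The heights of the roots of a nonzero polynomial $\sum a_iw^i\in L[w]$ sum to at most $\sum h(a_i)$.*

*(iii) For any such root $\zeta$, we have $\rho(L(\zeta))\le\rho(L)+2\sum h(a_i)$.*

*Proof.* Part (i) follows by comparing poles. Part (ii) is Gauss's lemma at each prime divisor.

For (iii), restrict to a general line. The fields $L$ and $L(\zeta)$ give irreducible curves, of genera $p$ and $p'$. If $r=[L(\zeta):L]>1$, then $\zeta$ has degree $rNh(\zeta)$ on the second curve. Castelnuovo's inequality [19, Theorem 3.11.3] gives
$$p'\le rp+(r-1)\big(rNh(\zeta)-1\big).$$
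By Riemann–Hurwitz, $\rho(L)=2+(2p-2)/N$, and likewise for $L(\zeta)$. So $\rho$ increases by at most $2(r-1)h(\zeta)$. Apply (ii) to the $r$ conjugates of $\zeta$. ∎

Parts (i) and (ii) also hold for functions on a line. Consequently an expression of size $s$ is an algorithm of type $(s,s,s)$.

**Lemma 5.2.** *Over any $y\in P$, the map $\pi$ is étale at no fewer than $N-2\operatorname{mult}_yB$ points.*

*Proof.* By purity of the branch locus, $\pi$ is étale outside $B$. Choose a small polydisc at $y$ in which $B$ is defined by a Weierstrass polynomial of degree $\nu=\operatorname{mult}_yB$. The fundamental group of the complement of $B$ is generated by meridians in one general vertical disc (Zariski–van Kampen).

A meridian around a component with coefficient $c$ permutes the sheets with $N-c$ cycles, so it moves at most $2c$ sheets. The coefficients in the disc sum to $\nu$. Hence at least $N-2\nu$ sheets are fixed by the whole group. Since $Y$ is normal, each of them extends to a component mapping isomorphically onto the polydisc. ∎

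### 5.2 A gap for components over $X$

The *density* of an irreducible component $X'$ of $\pi^{-1}(X)$ is $\theta=\deg(X'\to X)/N$. The next proposition says that when $\rho(L)$ is small, a density is either very small or at least about $\kappa$.

**Proposition 5.3.** *If $\pi$ is unramified over the generic point of $X$, every density satisfies*
$$\theta(\kappa-\theta)\le3\rho(L)/W.$$

*Proof.* Write $\rho=\rho(L)$. We may assume $\theta>2\rho/W$, as otherwise the inequality is immediate.

*Step 1: many pairs of branches lift together.* Let $Y^\circ$ be the étale locus of $\pi$. Then $V\times_PY^\circ$ is étale over $V$, and hence smooth. Let $\mathcal S$ be the union of its connected components that map into $X'$. Write $\mathcal S(z)\subseteq\pi^{-1}(\gamma(z))$ for the fiber of $\mathcal S$ over $z$.

The cardinality of the fibers of a separated étale morphism of finite type is Zariski lower semicontinuous [8, 18.2.8]. The complement of $\mathcal S$ has $(1-\theta)N$ points in a general fiber, hence at most that many in every fiber. Applying Lemma 4.5 to the equation of $B$, and then Lemma 5.2, we find $z_0\in\Sigma$ with
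$$|\mathcal S(z_0)|\ge\varphi:=N(\theta-2\rho/W).$$

The morphism $\mathcal S\times_Y\mathcal S\to V\times_PV$ is also separated and étale. Its fiber over $(z,z')$ is $\mathcal S(z)\cap\mathcal S(z')$. Now $Z$ is irreducible, and its closure contains $(z_0,z_0)$ by Lemma 4.4. Semicontinuity therefore gives
$$|\mathcal S(z)\cap\mathcal S(z')|\ge\varphi\tag{4}$$
on a dense Zariski open subset of $Z$.

*Step 2: a curve with many double points.* Take a general plane $\Pi\subset P$. By Bertini's theorems:

- $\pi^{-1}(\Pi)$ is an irreducible normal surface;
- $X'\cap\pi^{-1}(\Pi)$ is an irreducible curve;
- $\gamma^{-1}(\Pi)$ is a smooth irreducible curve, birational to $X\cap\Pi$.

In particular, distinct points of $\gamma^{-1}(\Pi)$ give distinct branches of $X\cap\Pi$.

Let $\widehat Y$ be the minimal resolution of $\pi^{-1}(\Pi)$, and let $C\subset\widehat Y$ be the strict transform of $X'\cap\pi^{-1}(\Pi)$. By Lemma 4.3, at least $M^2$ points $(z,z')\in Z$ lie over $\Pi$. They all satisfy (4), because a general plane misses the image of any given proper closed subset of $Z$.

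At each point of $\mathcal S(z)\cap\mathcal S(z')$ the surface is smooth, and both branches lift to $C$. Thus $C$ has at least $M^2\varphi$ ordered pairs of distinct branches through a common point. Each unordered pair contributes at least one to the arithmetic genus, so
$$2p_a(C)\ge M^2\varphi.\tag{5}$$

*Step 3: intersection numbers.* Let $H$ be the pull-back of a line of $\Pi$. Then $H^2=N$ and $H\cdot C=\theta ND$. The Hodge index theorem gives
$$C^2\le(H\cdot C)^2/H^2=\theta^2ND^2.$$

The canonical class of $\widehat Y$ is $\omega=R-3H$, where $R$ is the effective ramification divisor of $\widehat Y\to\Pi$. We have $R\cdot H=\rho N$.

Every component $Q$ of the pull-back of $X\cap\Pi$ satisfies $R\cdot Q\ge0$. Indeed, if $Q$ is not exceptional, it is not contained in $R$, by hypothesis. If $Q$ is exceptional, then $R\cdot Q=\omega\cdot Q\ge0$ because the resolution is minimal. This pull-back has class $DH$ and contains $C$, so $R\cdot C\le\rho ND$.

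Adjunction now yields
$$2p_a(C)=C^2+R\cdot C-3H\cdot C+2\le\theta^2ND^2+\rho ND.$$
Combine this with (5) and (2), and divide by $ND^2$:
$$\kappa(\theta-2\rho/W)\le\theta^2+\rho/D.$$
Since $\kappa\le1$ and $D\ge W$, the proposition follows. ∎

Call a nonzero algebraic function a *unit along $X$* if it has no zero or pole along any component over $X$.

**Theorem 5.4.** *Let $L_0\subseteq L_1\subseteq\dots\subseteq L_r$ be a tower with steps of degree at most $m$, and suppose that*
$$m\,\rho(L_j)<\kappa^2W/12\qquad\text{for all }j.$$
*Then every nonzero $F\in L_r$ with $h(F)\le\kappa W/2$ is a unit along $X$.*

*Proof.* We show by induction that $L_j$ is unramified over the generic point of $X$ and that all its densities exceed $\kappa/2$. This is clear for $j=0$.

Assume it for $j$. Every component over $X$ at level $j+1$ then has density $\theta>\kappa/(2m)$. If one were ramified, we would have
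$$\rho(L_{j+1})\ge\theta D>\kappa W/(2m),$$
contrary to the hypothesis. So Proposition 5.3 applies. A density $\theta\le\kappa/2$ would give $\kappa^2/(4m)<3\rho(L_{j+1})/W$, again a contradiction. This completes the induction.

A zero or pole of $F$ along a component of density $\theta$ would now force $h(F)\ge\theta D>\kappa W/2$. ∎

## 6 Lower bounds for the dual cones

Let $A=\{y\in\mathbb R^n:\sum y_i=1\}$, regarded as a real affine chart of $P$. Let $\Gamma\subset A$ consist of the normalized nonzero gradients $\nabla E_k(x)$ with $x\in\partial K_{n,k}$.

Each such gradient lies in $K_{n,k}^*$ and is orthogonal to $x$, so $\Gamma\subseteq\partial K_{n,k}^*$. Near such an $x$, the boundary $\partial K_{n,k}$ is a smooth real hypersurface, and it is Zariski dense in $\{E_k=0\}$. Hence an open ball of $A$ that meets $\Gamma$ meets it in a Zariski dense subset of $X$.

**Proposition 6.1.** *Let $n\ge20$ and $k\in\{3,n-2\}$, and consider an algorithm of type $(T,m,h)$ with*
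$$m^2hT<\kappa^2W/96.$$
*Every open ball of $A$ meeting $\Gamma$ contains another such ball on which the algorithm follows a single path. On that ball each result is analytic, and is either identically zero or nowhere zero.*

*Proof.* If $F$ is a unit along $X$, its monic minimal polynomial has coefficients regular at a general point of $X$, and its constant term is nonzero there. So all branches of $F$ are bounded, and bounded away from zero, near a general point of $X$. By Zariski density, we can shrink any ball meeting $\Gamma$ to one centered at such a point of $\Gamma$.

Suppose that the assertion holds for some initial steps on the current ball. Their results have height at most $h$. They generate a field $L$ obtained from $L_0$ by one extension of degree at most $m$ for each root extraction.

By Lemma 5.1, every field in a tower obtained by adjoining at most $T+1$ roots of polynomials of degree at most $m$, with coefficients of height at most $h$, satisfies
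$$\rho\le2(T+1)(m+1)h\le8Tmh.$$
Theorem 5.4 therefore applies to such a tower. As $(m+1)h\le\kappa W/2$, all its nonzero elements of height at most $(m+1)h$ are units along $X$.

Consider the next step. A sign test has a constant outcome on the ball. An arithmetic operation is undefined throughout the ball or has an analytic result.

For a root extraction, each coefficient is identically zero or nowhere zero. If the polynomial is constant, the operation is undefined throughout. Otherwise let $\zeta_1,\dots,\zeta_r$ be its distinct roots over $L$. Each difference $\zeta_i-\zeta_j$ with $i\ne j$ has height at most $(m+1)h$. It lies in $L(\zeta_i,\zeta_j)$, which is a tower of the kind above. Hence the discriminant of $\prod_i(w-\zeta_i)\in L[w]$ is a unit along $X$.

Near a general point of $\Gamma$ in the ball, this squarefree polynomial has bounded meromorphic coefficients, which are therefore holomorphic. They are real at real inputs, and the discriminant does not vanish. So on a smaller ball the roots are analytic and distinct, and the number and order of the real roots are constant. The operation is thus undefined throughout or has an analytic result.

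Any new result has height at most $h$, so it is zero or a unit along $X$. Shrinking once more restores the assertion.

Choose each ball with closure inside the preceding one. If the process never ended, the algorithm would fail to halt at a common point of the balls. ∎

*Proof of Theorem 2.4.* By Proposition 3.1, restrict the inputs to a section $K_{n',3}^*$ or $K_{n',n'-2}^*$ with $n/2\le n'\le n$. A linear substitution preserves the type of an algorithm. By (2) and (3), the threshold in Proposition 6.1 for this section is at least $c\,2^{n/6}n^{-9}$, for an absolute constant $c>0$. Choose $n_0\ge40$ so that this exceeds $2^{n/7}$ for $n\ge n_0$.

If $m^2hT<2^{n/7}$, the algorithm gives a single answer on a ball meeting $\Gamma$. That ball contains points both inside and outside the dual cone, a contradiction. ∎

*Proof of Theorem 2.5.* (i) The upper bounds are Proposition 3.2. Suppose that all expressions in a description have size $s<2^{n/28}$. Each has type $(s,s,s)$ with $s^4<2^{n/7}$. Restrict to the same section and apply Proposition 6.1 to the finitely many expressions in turn. On the final ball the description has a constant truth value, which is impossible.

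(ii) Use the cone itself if $k=3$. Otherwise use the section $K_{k+2,k}^*$, which meets the interior by Proposition 3.1(ii). If all sizes were below $2^{n/28}$, we would obtain a ball meeting $\Gamma$ on which $F_0$ is analytic and $F_1,\dots,F_r$ are analytic and positive. The function would then be bounded near a boundary point. ∎

**Remark 6.2 (Concluding comments).** For $k=n-1$, two branches $\sum\pm\sqrt{y_i}=0$ can merge only where some $y_i$ vanishes. The analogue of Lemma 4.5 fails, and $n$ square roots separate all the branches.

Our bounds concern exact membership. They do not limit approximate methods or descriptions with auxiliary variables, such as those of [18]. Theorem 2.4 also does not exclude an algorithm with polynomially many unit-cost steps whose intermediate results have exponential height, as happens under repeated squaring. Finally, we have not proved the barrier bound of Theorem 2.5(ii) for $4\le k<n/2$, where the larger section supplied by Proposition 3.1 lies in the boundary.
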